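# The Price of Fitting Noiseless Data in Vector-Valued Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract—** *When the outputs are noiseless and the regression function lies in the unit ball of a reproducing kernel Hilbert space (RKHS), one expects that fitting the sample more closely does no harm. We show that for operator-valued kernels this fails for every algorithm, and we determine the price. Any algorithm that returns an element of the RKHS with training error $\gamma\le 1/n$ on $n$ examples has worst-case test error at least of order $\min\{1,1/(n^2\gamma)\}$. The vector-valued regularized least-squares algorithm (RLS) attains this bound for every $\gamma$. With $d$ outputs, the best interpolating algorithm has worst-case error of order $\min\{1,\log(nd)/n\}$, against $1/n$ for RLS, so interpolation is suboptimal even for $d=1$. With infinitely many outputs, summability is essentially the only restriction on the learning curve of minimum-norm interpolation. It follows that gradient descent overfits on realizable smooth convex problems as fast as stability bounds allow, which disproves a conjecture of Zhang, Teng and Zhang. The separation between interpolation and regularization also holds in multi-class classification.*

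**Keywords:** Interpolation, vector-valued regularized least squares, minimax lower bound, gradient descent, multi-class classification

## 1. Introduction

For real-valued outputs, the regularized least-squares algorithm (RLS) on a reproducing kernel Hilbert space (RKHS) is well understood [2], [3]. The simplest case is that of noiseless outputs and a regression function in the unit ball of the RKHS. In [4], [5], leave-one-out arguments give the expected error $O(1/n)$ when the regularization parameter is $1/n$. In [6], every function of the unit ball that fits the sample is shown to have error $O(\log^3 n/n)$. Up to logarithms, regularization is therefore unnecessary in this case. The lower bounds for kernel interpolation in [7], [8], and the trade-off between training and test error in [9], are all driven by noise.

Learning with operator-valued kernels is developed in [10]. Optimal rates are obtained in [3] under a trace condition, and in [11], [12] for a scalar kernel multiplied by a fixed operator. General bounded kernels are treated by stability in [13] and by stochastic approximation in [14]. In [1], Liu and Liao assume only that the kernel is bounded in operator norm. They derive regression bounds that do not involve the number of outputs, and apply them to multi-class classification. All of these bounds deteriorate when regularization is removed.

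The same is true of the stability bounds for gradient methods on smooth convex losses [15]–[17]. In [18], it is conjectured that for realizable problems this deterioration is an artifact of the analysis. Empirical risk minimization is known to fail on general convex problems [19]–[21]. In those examples, however, either a bad minimizer is selected although good ones are available, or the minimizer is unique and bad. The latter cannot happen with noiseless data, because the regression function is itself a minimizer.

In this paper, we show that in the setting of [1] the deterioration is real and that no algorithm avoids it. We first bound the training and test errors of RLS down to the interpolation limit. We then prove a matching lower bound: *pushing the training error a factor $\ell\le n$ below the minimax error raises the worst-case test error by the same factor $\ell$.* We also find the order of the error of the best interpolating algorithm for each number of outputs, and describe the possible learning curves of minimum-norm interpolation.

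Section 2 fixes the setting. Section 3 contains the results for regression and compares them with earlier work. Section 4 treats multi-class classification, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries and Notations

Let $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R^d$ with marginal $\rho_{\mathcal X}$. We call $\rho$ *noiseless* if $y=f_\rho(x)$ almost surely. The test error and the training error of a function $f$ are then

$$\mathcal E(f)=\|f-f_\rho\|_\rho^2=\int|f(x)-f_\rho(x)|^2d\rho_{\mathcal X}(x),\qquad \mathcal E_{\boldsymbol z}(f)=\frac1n\sum_{i=1}^n|f(x_i)-y_i|^2,$$

where $|\cdot|$ is the Euclidean norm. Except in Theorem 4, we assume $n\ge2$. The letters $c,C$ denote positive absolute constants, $a\asymp b$ means $cb\le a\le Cb$, and $1/0=\infty$.

### 2.1 Vector-Valued RKHS

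We use the standard definition of an operator-valued kernel [10]: a positive definite map $K:\mathcal X\times\mathcal X\to\mathbb R^{d\times d}$ with $K(t,x)=K(x,t)^\top$. We assume that $K$ is measurable, that its RKHS $\mathcal H_K$ is separable, and that

$$\sup_x\|K(x,x)\|\le1 .$$

The operator $K_x:\mathbb R^d\to\mathcal H_K$ given by $K_xy=K(\cdot,x)y$ satisfies $K_x^*f=f(x)$ and $\|K_x\|\le1$. The integral operator $L_K=\int K_xK_x^*\,d\rho_{\mathcal X}(x)$ acts on $\mathcal H_K$, and $\langle f,L_Kf\rangle_K=\|f\|_\rho^2$.

For $0\le\beta\le1/2$, let $\mathcal P_\beta(K)$ be the set of noiseless distributions such that

$$f_\rho=L_K^\beta g\quad\text{for some } g \text{ with } \|g\|_K\le1 .$$

This implies the approximation error assumption of [1] with exponent $\beta$. For $\beta=0$ it says that $f_\rho$ lies in the unit ball. Throughout the paper we write

$$s=n^{-2\beta}.$$

### 2.2 Vector-Valued RLS and Fitting Algorithms

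For $\lambda>0$, the RLS estimator is

$$f_{\boldsymbol z,\lambda}=\arg\min_{f\in\mathcal H_K}\left\{\mathcal E_{\boldsymbol z}(f)+\lambda\|f\|_K^2\right\}.$$

Its limit $f_{\boldsymbol z,0}$ as $\lambda\to0$ is the interpolant of minimum norm.

*Definition 1:* An *algorithm* is a measurable, possibly randomized, map $\boldsymbol z\mapsto f_{\boldsymbol z}\in\mathcal H_K$. It *fits to level* $\gamma\ge0$ if $\mathbb E\,\mathcal E_{\boldsymbol z}(f_{\boldsymbol z})\le\gamma$ for every $\rho\in\mathcal P_\beta(K)$. We put

$$\mathcal M_\beta(n,d,\gamma)=\sup_K\ \inf_{f_{\boldsymbol z}}\ \sup_{\rho\in\mathcal P_\beta(K)}\mathbb E\,\mathcal E(f_{\boldsymbol z}),$$

where $K$ ranges over kernels with $d$ outputs and the infimum is over algorithms that fit to level $\gamma$.

The algorithm knows $K$, $n$ and $\beta$, and neither its running time nor the norm of its output is restricted. Padding with zero outputs shows that $\mathcal M_\beta$ is nondecreasing in $d$.

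For every $\gamma$ we have the standard bound

$$\mathcal M_\beta(n,d,\gamma)\ge\frac{s}{8n}. \tag{1}$$

To see this, take $\mathcal X=\{0,1\}$, $K(x,t)=xt$, $\rho_{\mathcal X}(\{1\})=1/(2n)$ and $f_\rho(x)=\pm(2n)^{-\beta}x$. With probability at least $1/2$ the sample misses the point $1$. In that case the test error, averaged over the sign, is at least $(2n)^{-1-2\beta}\ge s/(4n)$.

## 3. Error Bounds for Vector-Valued Regression near Interpolation

We begin with upper bounds for RLS.

**Theorem 1:** *Let $\rho\in\mathcal P_\beta(K)$ and $0\le\lambda\le1/n$. Then*

$$\mathbb E\,\mathcal E_{\boldsymbol z}(f_{\boldsymbol z,\lambda})\le2s\lambda,\qquad \mathbb E\|f_{\boldsymbol z,\lambda}-f_\rho\|_K^2\le2s, \tag{2}$$

*and*

$$\mathbb E\,\mathcal E(f_{\boldsymbol z,\lambda})\le s\min\left\{2,\ \frac{8}{n^2\lambda},\ \frac{130\log(nd)}{n}\right\}. \tag{3}$$

*Proof:* See Appendix A. ∎

The proof combines the leave-one-out argument of [4], [5] with matrix concentration. For $d=1$ and $\beta=0$, the middle term of (3) is known from those papers. By (1), the choice $\lambda=1/n$ attains the minimax error, which is of order $s/n$.

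Our main result describes what happens when the training error is pushed below this level.

**Theorem 2:** *Let $0\le\gamma\le s/n$. For every $d$,*

$$c\,s\min\left\{1,\frac{s}{n^2\gamma},\frac{\log(nd)}{n\log n}\right\}\le\mathcal M_\beta(n,d,\gamma)\le C\,s\min\left\{1,\frac{s}{n^2\gamma},\frac{\log(nd)}{n}\right\}. \tag{4}$$

*In particular,*

$$\sup_d\mathcal M_\beta(n,d,\gamma)\asymp\min\left\{s,\ \frac{s^2}{n^2\gamma}\right\}. \tag{5}$$

*The upper bounds are attained by RLS with $\lambda=\gamma/(2s)$.*

The lower bound has two steps. We first reduce arbitrary algorithms to those whose output lies in the span of the training features. We then construct a problem on which no element of that span has both errors small.

*Definition 2:* A *model with $d$ outputs* consists of a finite probability space $(\mathcal X_0,\nu)$, matrices $\Phi_x\in\mathbb R^{M\times d}$ with $\|\Phi_x\|\le1$, and a unit vector $f\in\mathbb R^M$. For $\boldsymbol x\sim\nu^n$ put

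$$W=\sum_{i=1}^n\operatorname{ran}\Phi_{x_i},\qquad Q(u)=\int|\Phi_x^\top u|^2d\nu(x),\qquad Q_{\boldsymbol x}(u)=\frac1n\sum_{i=1}^n|\Phi_{x_i}^\top u|^2 .$$

For $A,B>0$, the model is *$(A,B)$-hard* if, with probability at least $1/2$,

$$A\,Q(u)+B\,Q_{\boldsymbol x}(u)\ge1\qquad\text{for all }u\in f+W. \tag{6}$$

The reduction uses a random rotation. The connection between rotation invariance and the span of the data is known; see [22].

**Lemma 1:** *If an $(A,B)$-hard model with $d$ outputs exists, then for all $\gamma\ge0$,*

$$2A\,\mathcal M_\beta(n,d,\gamma)+B\gamma\ge s/8 .$$

*Proof:* Add an input $*$ of probability $1/(2n)$, whose matrix has first column $f$ and all other columns zero. Let $Q'(u)=\langle u,Lu\rangle$ be the resulting test form. Then $Q'\ge Q/2$ and $L\succeq ff^\top/(2n)$.

The last inequality gives $f\in\operatorname{ran}L$ and $\langle f,L^{-1}f\rangle\le2n$, with the inverse taken on the range. Since $2\beta\le1$, Jensen's inequality yields $|L^{-\beta}f|\le(2n)^\beta$. Put $\sigma=(2n)^{-\beta}$, so that $|L^{-\beta}\sigma f|\le1$ and $\sigma^2\ge s/2$.

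With probability at least $1/4$, the sample avoids $*$ and satisfies (6). On this event the convex function $F=2AQ'+BQ_{\boldsymbol x}$ is at least $\sigma^2$ on $\sigma f+W$.

Let $\mathcal X$ be the set of $M\times d$ matrices of operator norm at most one, with the linear kernel $K(X,X')=X^\top X'$. Its RKHS is $\mathbb R^M$, where $g$ represents the function $X\mapsto X^\top g$. For an orthogonal matrix $O$, let $\rho_O$ be the law of $(O\Phi_x,\ \sigma\Phi_x^\top f)$. Its regression function is $\sigma Of$ and its integral operator is $OLO^\top$. Hence $\rho_O\in\mathcal P_\beta(K)$.

Draw $O$ from the Haar measure, independently of $\boldsymbol x$, and fix the internal randomness of the algorithm. Its output $g$ satisfies

$$2A\,\mathcal E(g)+B\,\mathcal E_{\boldsymbol z}(g)=F(\sigma f-O^\top g).$$

Let $J$ be the reflection that fixes $W$ and negates $W^\perp$. Given $\boldsymbol x$, the matrices $O$ and $OJ$ have the same law. They also generate the same data, and hence the same output $g$. By convexity,

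$$\tfrac12F(\sigma f-O^\top g)+\tfrac12F(\sigma f-JO^\top g)\ge F(\sigma f-P_WO^\top g),$$

where $P_W$ is the orthogonal projection onto $W$. The right side is at least $\sigma^2$ on the event above. Taking expectations gives

$$\mathbb E\left[2A\,\mathcal E(g)+B\,\mathcal E_{\boldsymbol z}(g)\right]\ge\sigma^2/4\ge s/8,$$

which proves the lemma. ∎

The hard model lives on a lattice of subsets. Its quadratic forms are Dirichlet forms of a walk that adds or removes one element, and similar structures appear in the learning graphs of [23].

**Proposition 1:** *For every integer $1\le\ell\le n/2$ there is a $(108n/\ell,\ 72n\ell)$-hard model with $d\le n^{2\ell}$ outputs.*

*Proof:* Put $w_0=1$ and $w_j=(j\ell)^{-1/2}$ for $1\le j\le\ell$. These weights are nonincreasing and satisfy

$$\sum_{j=0}^\ell w_j\le3,\qquad\sum_{j=1}^\ell\frac1{jw_j}\le2\ell,\qquad\sum_{j=1}^\ell jw_j\ge\frac{2\ell}3. \tag{7}$$

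Define $a_j>0$ by $\binom nja_j^2=w_j$. For $j<\ell$,

$$\frac{a_{j+1}^2}{a_j^2}=\frac{w_{j+1}}{w_j}\cdot\frac{j+1}{n-j}\le1 .$$

Let $\nu$ be uniform on $\mathcal X_0=\{1,\dots,n^2\}$. Index the coordinates of $\mathbb R^M$ by the subsets $T\subset\mathcal X_0$ with $|T|\le\ell$, and those of $\mathbb R^d$ by the subsets with $|T|<\ell$. Then $d\le n^{2\ell}$. Take $f=e_\emptyset$ and

$$\Phi_xe_T=\frac1{\sqrt2}\left(e_{T\cup\{x\}}-\frac{a_{|T|+1}}{a_{|T|}}\,e_T\right)\ \text{ if }x\notin T,\qquad \Phi_xe_T=0\ \text{ if }x\in T .$$

The columns of $\Phi_x$ have disjoint supports and norm at most one, so $\|\Phi_x\|\le1$. If we write the coordinates of $u$ as $u_T=a_{|T|}\varphi(T)$, then

$$|\Phi_x^\top u|^2=\frac12\sum_{T\not\ni x,\ |T|<\ell}a_{|T|+1}^2\big(\varphi(T\cup\{x\})-\varphi(T)\big)^2. \tag{8}$$

With probability at least $1/2$, the sample points are distinct. Assume this and let $S$ be the set they form. Fix $u\in f+W$ and $x\notin S$. Let $\varphi_j$ and $\psi_j$ be the averages of $\varphi(T)$ and of $\varphi(T\cup\{x\})$ over the $j$-element subsets $T$ of $S$.

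*The span constraint.* For $U=\emptyset$ or $U=\{x\}$, let $v^U$ be the vector with coordinates $a_{|T|}\mathbf 1[T\setminus S=U]$. The indicator does not change when an element of $S$ is added to $T$. By (8), $v^U$ is orthogonal to $W$, so $\langle u,v^U\rangle=\langle f,v^U\rangle$. These two identities read

$$\sum_{j=0}^\ell w_j\varphi_j=1,\qquad\sum_{j=0}^{\ell-1}b_j\psi_j=0, \tag{9}$$

where

$$b_j=\binom nja_{j+1}^2=\frac{(j+1)w_{j+1}}{n-j}.$$

By (7), $\max_j\varphi_j\ge1/3$ and $b:=\sum_jb_j\ge2\ell/(3n)$.

*The training error.* There are $j\binom nj$ pairs $(T,t)$ with $T\subset S$, $|T|=j-1$ and $t\in S\setminus T$. Summing (8) over the sample and applying Jensen's inequality at each level gives

$$nQ_{\boldsymbol x}(u)\ge\frac12\sum_{j=1}^\ell jw_j(\varphi_j-\varphi_{j-1})^2 .$$

By the Cauchy–Schwarz inequality and (7),

$$\max_j\varphi_j-\min_j\varphi_j\le\sqrt{4n\ell\,Q_{\boldsymbol x}(u)}. \tag{10}$$

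*The test error.* Put $\bar\varphi=b^{-1}\sum_jb_j\varphi_j$, which does not depend on $x$. By (8), Jensen's inequality and (9),

$$|\Phi_x^\top u|^2\ge\frac12\sum_{j=0}^{\ell-1}b_j(\psi_j-\varphi_j)^2\ge\frac b2\,\bar\varphi^2 .$$

Since $\nu(S)=1/n\le1/2$, it follows that $Q(u)\ge\ell\bar\varphi^2/(6n)$.

The number $\bar\varphi$ is an average of the $\varphi_j$, so (10) gives

$$\frac13\le\max_j\varphi_j\le\sqrt{\frac{6n}\ell\,Q(u)}+\sqrt{4n\ell\,Q_{\boldsymbol x}(u)} .$$

Squaring yields (6) with the stated constants. ∎

*Proof of Theorem 2:* The upper bound is Theorem 1 with $\lambda=\gamma/(2s)$. For the lower bound put

$$\ell_0=\min\left\{\frac n2,\ \frac{s}{1152\,n\gamma},\ \frac{\log d}{2\log n}\right\}.$$

If $\ell_0\ge1$, apply Proposition 1 and Lemma 1 with $\ell=\lfloor\ell_0\rfloor$. We have $n^{2\ell}\le d$ and $72n\ell\gamma\le s/16$. Therefore $\mathcal M_\beta(n,d,\gamma)\ge s\ell/(3456n)$.

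Together with (1), this gives $\mathcal M_\beta(n,d,\gamma)\ge c\,s\max\{1,\ell_0\}/n$ in all cases, which proves (4). Letting $d\to\infty$ proves (5). ∎

*Remark 1:* By Theorems 1 and 2, the worst-case test error of RLS over all $d$ is of order $s\min\{1,1/(n^2\lambda)\}$ for every $\lambda\le1/n$. In [1], the error in $\|\cdot\|_\rho$ is estimated by the error in $\|\cdot\|_K$. For $\lambda\le n^{-2}$ this step cannot be improved, since both squared errors have worst-case order $s$.

*Remark 2:* The lower bound relies on $\rho_{\mathcal X}$ being unknown. Otherwise one could return an interpolant that is almost closest to $f_{\boldsymbol z,1/n}$ in $\|\cdot\|_\rho$. Because $f_\rho$ is a competitor, its error would be $O(s/n)$.

Theorem 2 turns any guarantee on the speed of optimization into a lower bound on the test error. Consider gradient descent with step size $0<\eta\le1$,

$$f_0=0,\qquad f_{t+1}=f_t-\frac\eta n\sum_{i=1}^nK_{x_i}\big(f_t(x_i)-y_i\big).$$

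Consider also multi-pass stochastic gradient descent, in which the average over $i$ is replaced by one uniformly chosen term.

**Corollary 1:** *Let $\eta T\ge n$. Let $f_{\boldsymbol z}$ be the average of $f_0,\dots,f_{T-1}$ for either method, or the last iterate $f_T$ of gradient descent. Then there are a kernel $K$ and a distribution $\rho\in\mathcal P_0(K)$ such that*

$$\mathbb E\,\mathcal E(f_{\boldsymbol z})\ge c\min\left\{1,\frac{\eta T}{n^2}\right\}.$$

*Proof:* The residual $r_t=f_\rho-f_t$ satisfies $r_{t+1}=(I-\eta A_t)r_t$ with $0\preceq A_t\preceq I$. Hence

$$\|r_{t+1}\|_K^2\le\|r_t\|_K^2-\eta\langle r_t,A_tr_t\rangle_K .$$

The conditional mean of $\langle r_t,A_tr_t\rangle_K$ is $\mathcal E_{\boldsymbol z}(f_t)$, so $\sum_{t<T}\mathbb E\,\mathcal E_{\boldsymbol z}(f_t)\le1/\eta$. The training error is convex, and it is nonincreasing along gradient descent. Thus each of the stated outputs fits to level $1/(\eta T)$, and (5) applies. ∎

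The losses in Corollary 1 are convex and smooth, and they all vanish at $f_\rho$. For such realizable problems, the stability analyses in [15]–[17] give upper bounds of order

$$\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2}.$$

In [18], the first two terms are shown to be necessary, and the remaining gap for $\eta T\gg n$ is conjectured to be closable by improving the upper bound. Corollary 1 disproves this conjecture, already for quadratic losses.

Earlier overfitting results for gradient descent use nonsmooth losses [24] or non-realizable problems [18]. The trade-off in [25] bounds the instability of a fast method from below, but not its test error. Theorem 2 also covers accelerated methods: their training error is $O(T^{-2})$, so their worst-case test error is of constant order after $O(n)$ iterations.

For exact or nearly exact interpolation, we determine the dependence on the number of outputs up to a constant.

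**Theorem 3:** *For every $d\ge1$ and $0\le\gamma\le s/(32n(nd)^{1/4})$,*

$$\mathcal M_\beta(n,d,\gamma)\asymp s\min\left\{1,\frac{\log(nd)}n\right\}.$$

*The upper bound is attained by the minimum-norm interpolant.*

*Proof:* See Appendix B. ∎

For $d=1$ and $\beta=0$, every interpolating algorithm thus has worst-case error at least of order $\log n/n$, while RLS achieves $1/n$. One logarithm in the bound of [6] is therefore necessary, however the empirical risk minimizer is selected. This is a regression analogue of the logarithmic loss of proper learning in classification [26], [27], and it rests on the same coupon collector effect. Theorem 3 also shows that, for $\beta=0$, interpolation forces an error of constant order exactly when $d$ is at least exponential in $n$.

The hard distributions above depend on $n$. The next theorem describes what a single distribution can do as $n$ varies. Here we allow the output space $\ell^2$, and we let $R_n=\mathbb E\,\mathcal E(f_{\boldsymbol z,0})$ be the error with $n\ge1$ examples.

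**Theorem 4:** *Every $\rho\in\mathcal P_0(K)$ satisfies $\sum_nR_n\le1$. Conversely, let $\alpha_n\ge0$ with $\sum_n\alpha_n<1/4$, and let $\varepsilon>0$. Then there are a kernel $K$ and $\rho\in\mathcal P_0(K)$ such that*

$$R_n\ge\alpha_n\ \text{ for all }n,\qquad\sum_n(R_n-\alpha_n)\le\varepsilon .$$

*Proof:* See Appendix B. ∎

Minimum-norm interpolation is therefore always consistent on such distributions, but no rate of convergence holds for all of them, even with a constant depending on the distribution. Prescribed multiple descent as a function of the number of features is obtained in [28] for noisy linear regression. In Theorem 4 the model is fixed, there is no noise, and only the sample size varies.

## 4. Application to Multi-Class Classification

Suppose that each input has a deterministic class $b(x)\in\{1,\dots,d\}$, where $d\ge3$. We code class $a$ by the unit vector $e_a$, so that the size of the outputs does not grow with $d$. As in [1], a function $f$ predicts the index of its largest component. Let $\operatorname{err}(f)$ be the probability that this prediction differs from $b(x)$.

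A wrong prediction implies $|f(x)-e_{b(x)}|^2\ge1/2$. Hence

$$\operatorname{err}(f)\le2\,\mathcal E(f). \tag{11}$$

Let $\mathcal Q(K)$ be the set of such distributions for which $e_{b(x)}$ agrees almost surely with a function $f_\rho\in\mathcal H_K$ of norm at most $150$.

### 4.1 A Sharp Error Bound for Interpolating Classifiers

Inequality (11) transfers upper bounds from regression, but a large squared error need not cause a wrong prediction. For the lower bound we adapt the missing-element argument of [26], [27], [29].

**Proposition 2:** *There is a kernel $K$ with $d$ outputs such that every algorithm with $f_{\boldsymbol z}(x_i)=y_i$ for all $i$ satisfies*

$$\sup_{\rho\in\mathcal Q(K)}\mathbb E\operatorname{err}(f_{\boldsymbol z})\ge c\min\left\{1,\frac{\log(nd)}n\right\}.$$

*Proof:* Put $q=\min\{d-2,2^{n-1}\}$ and $k(m)=m(1-q/m)^n$. Note that $k(2q)\le1$. Let $m>2q$ be the smallest integer with $k(m)\ge2$, and put $p=q/m$. Then $np\le\log(m/2)\le(m-1)/2$, and so

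$$\frac{k(m)}{k(m-1)}\le\frac32\left(1+\frac{2p}{m-1}\right)^n\le\frac{3e}2 .$$

Thus $2\le k(m)<10$. Since $k(m)\ge me^{-2np}$, we obtain $nq<10\,np\,e^{2np}\le e^{12np}$. Therefore

$$p\ge\frac{\log(nq)}{12n}\ge c\min\left\{1,\frac{\log(nd)}n\right\}.$$

An input is a pair $(x,a)$, where $x$ is a $q$-element subset of $\{1,\dots,m+1\}$ and $a$ is a class. A vector $g=(g_0,\dots,g_{m+1})$ defines the function whose value at $(x,a)$ is

$$\frac12\left(\frac{g_0}{50},\ \frac{g_0-\sum_{j\ge1}g_j}{\sqrt{m+2}},\ (g_j)_{j\in x},\ 0,\dots,0\right)\in\mathbb R^d,$$

shifted cyclically so that the first entry is in position $a$. This value has norm at most $|g|$. With the norm $|g|$, these functions therefore form an RKHS with $\|K(\cdot,\cdot)\|\le1$.

For $1\le i\le m+1$, define $\rho_i$ as follows. The set $x$ is uniform among those avoiding $i$, the class $a$ is independent and uniform, and the label is $a$. The regression function has $g_0=g_i=100$ and all other coordinates zero. Hence $\rho_i\in\mathcal Q(K)$.

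Draw $i$ uniformly, and let $Z$ be the set of indices that occur in no training input. Given the sample, $i$ is uniform on $Z$. The variable $|Z|-1$ has mean $k(m)$. It is a sum of pairwise negatively correlated indicators, so its variance is at most $k(m)$. By the Chebyshev and Markov inequalities, $2\le|Z|\le41$ with probability at least $1/4$.

Every interpolant has $g_0=100$ and $\sum_{j\in Z}g_j=100$. On the event above, its largest coordinate $g_{j^*}$ with $j^*\in Z$ exceeds $2$. Moreover, $j^*\ne i$ with conditional probability at least $1/2$. In that case a test input contains $j^*$ with probability $p$. Such an input is misclassified, because a wrong class has score $g_{j^*}/2>1$ and the correct class has score $1$. The average error is at least $p/8$. ∎

Proposition 2, inequality (11), and Theorem 1 applied to $f_\rho/150$ give the following result.

**Corollary 2:** *In the worst case over $K$ and $\rho\in\mathcal Q(K)$, the best interpolating algorithm has expected misclassification probability of order $\min\{1,\log(nd)/n\}$. RLS with $\lambda=1/n$ has expected misclassification probability at most $C/n$ for every number of classes.*

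*Remark 3:* The labels here are deterministic, so the margin conditions used for fast rates hold in their strongest form. They do not protect an interpolating classifier.

## 5. Conclusion

For general operator-valued kernels, regularization is necessary even without noise. Below the minimax error, the best worst-case test error is inversely proportional to the training error until it saturates, and RLS is optimal along the whole curve. Exact interpolation costs a factor of order $\min\{n,\log(nd)\}$ in both regression and classification.

Our bounds are sharp for every training error when the number of outputs is unrestricted, and for every number of outputs when the training error is small. Between these regimes, (4) leaves a factor of at most $\log n$, which we have not removed. The case $\beta>1/2$ also remains open.

## Appendix A

**Lemma 2** (Tropp [30], Theorem 4.1): *Let $B_1,\dots,B_n$ be fixed self-adjoint $m\times m$ matrices with $\|\sum_iB_i^2\|\le v$, and let $\varepsilon_i$ be independent uniform signs. For $t>0$,*

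$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_i\varepsilon_iB_i\Big)\ge t\Big\}\le m\,e^{-t^2/(2v)} .$$

*Proof of Theorem 1:* By dominated convergence we may assume $\lambda>0$. We omit the subscript $K$ from norms and inner products. Put

$$\mu=n\lambda\le1,\qquad H=\sum_{i=1}^nK_{x_i}K_{x_i}^*,\qquad r=f_\rho-f_{\boldsymbol z,\lambda}=\mu(H+\mu I)^{-1}f_\rho .$$

The quantity $V=\langle f_\rho,r\rangle$ has the two expressions

$$V=\|r\|^2+\frac1\mu\langle r,Hr\rangle=\min_{\xi_1,\dots,\xi_n\in\mathbb R^d}\Big\{\Big\|f_\rho-\sum_iK_{x_i}\xi_i\Big\|^2+\mu\sum_i|\xi_i|^2\Big\}. \tag{12}$$

Let $h=(L_K+I/n)^{-1}f_\rho$ and choose $\xi_i=h(x_i)/n$. The sum $\sum_iK_{x_i}\xi_i$ has mean $L_Kh=f_\rho-h/n$ and variance at most $\langle h,L_Kh\rangle/n$. Hence

$$\mathbb EV\le\frac{\|h\|^2}{n^2}+\frac2n\langle h,L_Kh\rangle\le2\langle f_\rho,(I+nL_K)^{-1}f_\rho\rangle\le2s,$$

where the last step uses $t^{2\beta}/(1+nt)\le n^{-2\beta}$. With (12), this proves (2) and the first bound in (3).

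For the second bound, let $x$ be a fresh input, and define $r_+$ and $V_+$ from $H_+=H+K_xK_x^*$ with the same $\mu$. The resolvent identity gives

$$r=r_++(H+\mu I)^{-1}K_xr_+(x),$$

and so $|r(x)|\le(1+1/\mu)|r_+(x)|$. The $n+1$ inputs are exchangeable, and $V_+\le V$. Therefore

$$\mathbb E|r(x)|^2\le\frac4{\mu^2}\cdot\frac{\mathbb E\langle r_+,H_+r_+\rangle}{n+1}\le\frac{8s}{n\mu}=\frac{8s}{n^2\lambda}.$$

For the third bound, let $H'$ be the analogue of $H$ for an independent sample $x_1',\dots,x_n'$. Put

$$\Sigma=H+H',\qquad\tau=16\log(2n^3d),\qquad\Delta_i=K_{x_i'}K_{x_i'}^*-K_{x_i}K_{x_i}^* .$$

Swapping each pair $(x_i,x_i')$ at random preserves $\Sigma$ and the joint law of the samples. It replaces $H'-H$ by $\sum_i\varepsilon_i\Delta_i$.

The operators $B_i=(\Sigma+\tau I)^{-1/2}\Delta_i(\Sigma+\tau I)^{-1/2}$ act on the range of $\Sigma$, whose dimension is at most $2nd$. Since $\sum_i\Delta_i^2\preceq2\Sigma$, we have $\|\sum_iB_i^2\|\le2/\tau$. Lemma 2 with $t=1/2$ shows that, with probability at least $1-n^{-2}$,

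$$H'-H\preceq\tfrac12(\Sigma+\tau I),\qquad\text{that is,}\qquad H'\preceq3H+\tau I .$$

On this event, (12) gives $\langle r,H'r\rangle\le\tau V$. On its complement, $\langle r,H'r\rangle\le n$ because $\|r\|\le1$. Since $r$ is independent of $H'$,

$$n\,\mathbb E\,\mathcal E(f_{\boldsymbol z,\lambda})=\mathbb E\langle r,H'r\rangle\le2\tau s+\frac1n\le130\,s\log(nd).$$

This completes the proof. ∎

## Appendix B

Theorems 3 and 4 use the same model. Fix integers $d<M$ and a real number $0<k\le M$. Put

$$p=\frac dM,\qquad\theta=\sqrt{\frac kM},\qquad f=\frac{(1,\dots,1)}{\sqrt M},\qquad D=I-(1-\theta)ff^\top .$$

An input is a uniformly chosen $d$-element subset $x$ of $\{1,\dots,M\}$, and $\Phi_x$ has the columns $De_j$ for $j\in x$. Clearly $\|\Phi_x\|\le1$.

Let $Z$ be the set of indices missed by $n$ inputs, and put $\zeta=|Z|/k$. One input misses two given indices with probability at most $(1-p)^2$. Hence

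$$\operatorname{Var}|Z|\le\mathbb E|Z|=M(1-p)^n. \tag{13}$$

For $u\in f+W$ write $h=Du$. Then

$$Q(u)=p|h|^2,\qquad nQ_{\boldsymbol x}(u)\ge\sum_{j\notin Z}h_j^2. \tag{14}$$

The vector $D^{-1}\mathbf 1_Z$ is orthogonal to $W$, so $\langle h,D^{-2}\mathbf 1_Z\rangle=\langle f,D^{-1}\mathbf 1_Z\rangle$. Since $D^{-2}=I+(\theta^{-2}-1)ff^\top$, this identity reads

$$\sum_{j\in Z}h_j+(1-\theta^2)\,\zeta\sum_{j=1}^Mh_j=\zeta\sqrt k. \tag{15}$$

*Proof of Theorem 3:* The upper bound is Theorem 1 with $\lambda=0$. For the lower bound put

$$p_0=\min\left\{\frac12,\frac{\log(nd)}{8n}\right\},\qquad M=\lceil d/p_0\rceil,\qquad k=M(1-p)^n .$$

Then $p_0/2\le p\le p_0$, and

$$\frac Mk\le e^{2np}\le(nd)^{1/4},\qquad k\ge\frac{8(nd)^{3/4}}{\log(nd)}\ge8 .$$

By (13) and Chebyshev's inequality, $1/2\le\zeta\le3/2$ with probability at least $1/2$. On this event, split the second sum in (15) into $j\in Z$ and $j\notin Z$. The Cauchy–Schwarz inequality and (14) give

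$$1\le\frac{1+\zeta}{\sqrt\zeta}\sqrt{\frac{Q(u)}p}+\sqrt{\frac Mk\,nQ_{\boldsymbol x}(u)} .$$

Since $(1+\zeta)^2/\zeta\le9/2$, the model is $(9/p,\ 2n(nd)^{1/4})$-hard. Lemma 1 and the assumption on $\gamma$ yield $\mathcal M_\beta(n,d,\gamma)\ge sp/288$. ∎

*Proof of Theorem 4:* The residual $r_n=f_\rho-f_{\boldsymbol z,0}$ is the projection of $f_\rho$ onto the subspace of functions that vanish at $x_1,\dots,x_n$. These subspaces decrease with $n$, and $r_{n+1}(x_{n+1})=0$. Therefore

$$R_n=\mathbb E\,|(r_n-r_{n+1})(x_{n+1})|^2\le\mathbb E\|r_n\|_K^2-\mathbb E\|r_{n+1}\|_K^2 .$$

Summing over $n$ proves the first claim.

For the converse, equip the model above with the kernel $K(x,t)=\Phi_x^\top\Phi_t$ and the regression function $x\mapsto\Phi_x^\top f$. For the residual $u$ of the minimum-norm interpolant, $h=Du$ vanishes outside $Z$. By uniqueness and symmetry, $h$ is constant on $Z$. From (14) and (15),

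$$R_n=\mathbb E\,\frac{p\,\zeta}{\big(1+(1-\theta^2)\zeta\big)^2}. \tag{16}$$

Fix $j\ge1$. For an integer $m\ge2$, take $M=m^{j+1}$, $d=M-m^j$ and $k=m$. Then $p=1-1/m$ and $\theta^2=m^{-j}$, and the integrand in (16) is at most $1/2$.

Let $m\to\infty$. For $n\le j$, (13) shows that $\zeta/m^{j-n}\to1$ in probability. Hence $R_j\to1/4$, and $R_n\to0$ for $n<j$. For $n>j$ we have $R_n\le\mathbb E\zeta=m^{j-n}$, so $\sum_{n>j}R_n\to0$. Thus, for every $\delta>0$, there is a model with kernel $K_j$, regression function $f^{(j)}$ and learning curve $R^{(j)}$ such that

$$\left|R_j^{(j)}-\tfrac14\right|+\sum_{n\ne j}R_n^{(j)}\le\delta .$$

Choose $0<\delta\le\varepsilon/2$ with $\sum_n\alpha_n<1/4-\delta$, and put $\omega_j=\alpha_j/(1/4-\delta)$. On the product of the input spaces, with the product measure, take

$$K=\bigoplus_jK_j,\qquad f_\rho=\bigoplus_j\sqrt{\omega_j}\,f^{(j)} .$$

Then $\|K(x,x)\|\le1$ and $\|f_\rho\|_K^2=\sum_j\omega_j\le1$. Minimum-norm interpolation acts on each summand separately, so $R_n=\sum_j\omega_jR_n^{(j)}$. It follows that $R_n\ge\alpha_n$ for all $n$, and

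$$\sum_nR_n\le\left(\tfrac14+\delta\right)\sum_j\omega_j\le\sum_n\alpha_n+\varepsilon .$$

This proves the theorem. ∎
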